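# Latent Space Conservation Laws: Noether's Theorem for Non-Canonical Symmetries and Its Sharp Hölder Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Noether's theorem applies to differentiable symmetries that preserve the symplectic structure. A symmetry discovered in the latent space of an autoencoder is only asked to commute with the dynamics. We determine how regular it must be to still force conservation laws. On a closed connected symplectic manifold with vanishing first Betti number, an exact latent symmetry of rank $r$ with a continuous encoder and an $\alpha$-Hölder decoder yields $r$ independent continuous conserved quantities whenever $\alpha>1/2$. The exponent is sharp, including the endpoint. On a product of three or more 2-spheres, we construct a smooth Hamiltonian diffeomorphism with a dense orbit and a latent $\mathrm{SO}(2)$ symmetry whose encoder and decoder are both $1/2$-Hölder. For Hamiltonian flows on compact regular energy regions of an exact symplectic manifold, such as $\mathbb R^{2n}$, we obtain $r$ independent conserved quantities, by an explicit formula, when the encoder and decoder are Lipschitz.

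## 1 Introduction

Much of the value of a symmetry in mechanics lies in the quantity that it conserves. Symmetries can now be learned from trajectories. In particular, LaLiGAN (Yang et al., 2024) searches for an encoder $\phi$, a decoder $\psi$ and a linear representation $\pi$ such that the transformations $\psi\circ\pi(g)\circ\phi$ commute with the evolution of the system. Its authors leave the relation between these symmetries and conservation laws to future work.

Noether's theorem does not settle this relation, for two reasons. First, the learned transformations need not preserve the symplectic form, the Hamiltonian or any action functional. Second, they need not be differentiable: ReLU networks are only Lipschitz, and their uniform limits are only continuous.

We show that the first obstacle is harmless, while the second produces a sharp transition. An invariant compact latent image forces the group to have compact closure, so the symplectic form can be averaged over it. The averaged form may be degenerate or may fail to exist. Nevertheless, on a closed phase space its momentum map exists as soon as decoded orbits are regular enough to enclose a well-defined area, and topology prevents the image of that map from collapsing. At Hölder exponent $1/2$, arbitrarily small oscillations can change the enclosed area, and the conservation law can disappear altogether.

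The contributions are as follows.

- **A Noether theorem above exponent $1/2$.** On closed phase spaces with $H^1(M;\mathbb R)=0$, a rank-$r$ latent symmetry with an $\alpha$-Hölder decoder, $\alpha>1/2$, gives $r$ independent conserved quantities. They are nearly conserved when the symmetry nearly commutes with the dynamics (Theorem 4.1).
- **Failure at exponent $1/2$.** A smooth, periodically driven system of three classical spins can have a $1/2$-Hölder latent rotation symmetry and no nonconstant continuous conserved quantity (Theorem 4.2).
- **Energy regions.** For Lipschitz models of Hamiltonian flows on compact regular energy regions of exact symplectic manifolds, we give an explicit formula for the conserved quantities and prove their independence (Theorem 5.1).

## 2 Related Works

**Learning symmetries and conserved quantities.** Mototake (2021), Dierkes et al. (2023) and van der Ouderaa et al. (2024) link learned symmetries to conserved quantities through the classical Noether theorem. Wiemman and Melchior (2026) learn symmetries and first integrals with latent ODEs. Our question is whether commutation with the dynamics forces such integrals to exist.

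**Non-canonical symmetries.** Conservation of the area enclosed by a transported loop goes back to Poincaré. Applied to the orbits of a smooth circle action, it gives the adiabatic invariant of Kruskal (1962). Burby, Hirvijoki and Leok (2023) obtain such invariants from an averaged presymplectic form. Other integrals can be formed by differentiating along a non-Noether symmetry (see Román-Roy, 2018), but they may be constant. For *smooth* compact group actions on closed manifolds, Theorem 4.1 is a short consequence of averaging, and we claim no novelty for that case. To our knowledge, the Hölder theorem, its sharpness and the independence statement on energy regions are new.

**Topology of momentum maps.** Ginzburg, Guillemin and Karshon (1999) study abstract moment maps for smooth torus actions. Lupton and Oprea (1995) show that several properties of Hamiltonian actions depend only on $[\omega]^n\ne0$. Our independence argument follows this philosophy and uses a topological version of the symplectic cut of Lerman (1995).

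**Rigidity and flexibility.** The exponent $1/2$ is the threshold for Young's integral (1936). Our mollification estimate is modelled on the proof of energy conservation by Constantin, E and Titi (1994). The counterexample combines the conjugation method of Anosov and Katok (1970), corrugation in the style of Nash and Gromov, and the small loops of fixed area familiar from rough path theory (Friz and Hairer, 2020). Related $C^0$ flexibility of isotropic submanifolds appears in Buhovsky and Opshtein (2016).

## 3 Canonical vs Latent Symmetry

Let $(M,\omega)$ be a compact connected symplectic manifold of dimension $2n\geq 2$. A symmetry is *canonical* if it preserves $\omega$. We make no such assumption, and use only the two conditions by which Yang et al. (2024) obtain a group action.

**Definition 3.1.** A *latent action* consists of a representation $\pi$ of a connected Lie group $G$ on $Z=\mathbb R^k$ and continuous maps $\phi:M\to Z$ and $\psi:X\to M$, where $X=\phi(M)$, such that
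$$\psi\circ\phi=\mathrm{id}_M,\qquad \pi(G)X=X.$$
We write $g\cdot x=\psi(\pi(g)\phi(x))$. The action is a *latent symmetry* of $f:M\to M$ if $f(g\cdot x)=g\cdot f(x)$ for all $g$ and $x$.

Replace $Z$ by the span of $X$. Since $X$ is compact and invariant, $\pi(G)$ is bounded. Its closure $K$ is a compact connected Lie group, which we may assume orthogonal. It acts effectively on $M$, and it commutes with every continuous map that commutes with $G$.

We work with $K$ from now on. Let $T\subset K$ be a maximal torus, and let $\mathfrak t\subset\mathfrak k$ be the Lie algebras. The *rank* of the action is $r=\dim T$, which is positive unless the action is trivial. For $J:M\to\mathfrak k^*$, write $J_\xi=\langle J,\xi\rangle$, and let $J_T:M\to\mathfrak t^*\cong\mathbb R^r$ be its restriction to $\mathfrak t$. Equivariance of $J$ refers to the coadjoint action. Distances on $M$ come from any Riemannian metric.

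## 4 From Latent Symmetry to Conservation Laws

### 4.1 Conservation Above the Threshold

**Theorem 4.1 (Latent Noether Theorem).** *Let $M$ be closed, with $H^1(M;\mathbb R)=0$. Consider a latent action of rank $r\ge1$ whose decoder is $\alpha$-Hölder, with $1/2<\alpha\le1$. There is a continuous equivariant map $J:M\to\mathfrak k^*$ with the following properties.*

1. *(Conservation.) $J\circ f=J$ for every symplectic diffeomorphism $f$ of which the action is a latent symmetry.*
2. *(Independence.) $J_T(M)$ contains a nonempty open subset of $\mathbb R^r$.*
3. *(Stability.) For every symplectic diffeomorphism $f$,*
$$\|J\circ f-J\|_\infty\le C\,\delta^{\,2-1/\alpha},\qquad \delta=\sup_{g\in K,\,x\in M} d\big(f(g\cdot x),\,g\cdot f(x)\big),$$
*where $C$ depends only on $(M,\omega)$, the latent action and the Lipschitz constant of $f$.*

The encoder is only assumed continuous. The map $J$ is computed from the latent action and $\omega$, without knowledge of $f$.

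**Proof Sketch.** Mollify the decoder at scale $\varepsilon$, pull $\omega$ back to the latent space and average over $K$. The momentum maps at consecutive scales differ by $O(\varepsilon^{\alpha}\cdot\varepsilon^{\alpha-1})$, so they converge. The same estimate gives conservation and stability. If $J_T(M)$ had empty interior, we could collapse $M$ along subtori onto a space of dimension less than $2n$ to which $[\omega]$ descends. This contradicts $[\omega]^n\neq0$. Details are in Appendix A.

### 4.2 Failure at the Threshold

**Theorem 4.2 (Symmetry Without Conservation).** *Let $M=(S^2)^n$ with its standard symplectic form, where $n\ge3$. Arbitrarily $C^\infty$-close to the identity there is a smooth Hamiltonian diffeomorphism $f$ such that:*

1. *$f$ has a nontrivial latent $\mathrm{SO}(2)$ symmetry in $Z=\mathbb R^{3n}$ whose encoder and decoder are both $1/2$-Hölder;*
2. *$f$ has a dense orbit, so every continuous conserved quantity is constant.*

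**Proof Sketch.** We build $f$ as a limit of periodic maps, each with a smooth circle symmetry. At every stage we select a path of symmetry orbits that nearly fills $M$. A lacunary corrugation, arbitrarily small in $C^{1/2}$, gives all these orbits the same symplectic area. After a further small correction, the symmetry is canonical near the path and its momentum is constant along it. Symmetric Hamiltonian perturbations can then carry a trajectory along the whole path. Details are in Appendix B.

## 5 Latent Symmetry in Hamiltonian Flows

### 5.1 Compact Energy Regions

Let $H$ be a smooth function on a symplectic manifold with $\omega=d\lambda$. Its vector field $V$ is given by $\iota_V\omega=-dH$, and $\Phi_t$ denotes its flow. A *regular energy region* is a compact connected domain $M$ with smooth boundary, on which $H|_{\partial M}$ is locally constant and $dH\neq0$ along $\partial M$. Bounded regions of the pendulum and Lotka–Volterra systems, cut out by closed trajectories, are examples.

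Here the cohomological argument is unavailable, and a latent action can have zero momentum. For instance, rotating $q$ while fixing $p$ in the unit ball of $\mathbb R^4$ gives $\oint p\,dq=0$ on every orbit. Commutation with the flow rules this out.

**Theorem 5.1.** *Let $M$ be a regular energy region. Consider a latent symmetry of all the maps $\Phi_t$, of rank $r\geq1$, with Lipschitz encoder and decoder. Then*
$$J_\xi(x)=\int_K\int_0^1\lambda\Big(\frac{d}{dt}\,\psi\big(g\,e^{t\xi}\phi(x)\big)\Big)\,dt\,dg \tag{1}$$
*defines a Lipschitz equivariant map $J:M\to\mathfrak k^*$ that is conserved by the flow. On a set of positive measure,*
$$\operatorname{rank}DJ_T(x)=r,\qquad \operatorname{rank}DJ(x)=\dim (K\cdot x).$$
*Moreover, $r\le n$.*

**Proof Sketch.** The averaged form $\bar\omega=\int_Kg^*\omega\,dg$ exists almost everywhere, and $J$ is its momentum map. Stokes' theorem and commutation with the flow on $\partial M$ give $\int_M\bar\omega^n=\int_M\omega^n$. Hence $\bar\omega$ is nondegenerate on a set of positive measure. Details are in Appendix C.

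### 5.2 Consequences for Discovery

Yang et al. (2024) observe that learning a latent symmetry simplifies the latent equations. The first statement below gives a mechanism for this. The second identifies systems in which there is nothing to discover.

**Corollary 5.2.** *Let $M$ be a regular energy region.*

1. *If a symmetry as in Theorem 5.1 has rank $n$, then for all $x$ in a set of positive measure there is $\xi_x\in\mathfrak t$ with $\phi(\Phi_tx)=e^{t\xi_x}\phi(x)$ for all $t$.*
2. *Suppose that equilibria and periodic orbits fill a null set, and that $dF\wedge dH=0$ almost everywhere for every Lipschitz conserved quantity $F$. Then the flow has no nontrivial latent symmetry with Lipschitz encoder and decoder, in any latent dimension.*

In the first statement the motion is linear on each of the resulting tori, with frequencies that may vary between tori.

## 6 Discussion

On closed phase spaces with vanishing first Betti number, Noether's conclusion does not need the symmetry to be canonical. It does need regularity, and the precise Hölder threshold for the decoder is $1/2$. Decoders with Lipschitz activations lie above this threshold, but uniform limits of them may not.

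The results have limitations. They assume the two conditions of Definition 3.1 exactly; only commutation with the dynamics is relaxed, in Theorem 4.1. On energy regions we treat Lipschitz models and do not determine the threshold. The counterexample is a discrete-time system of dimension at least six, and it excludes continuous conserved quantities only. We do not know whether it can be made ergodic.

## Appendix A. Proof of Theorem 4.1

### A.1 A Comparison Estimate

Let $dg$ be Haar probability measure on $K$, and let $\xi^L(g)=g\xi$. For an open set $W\subset Z$ and a smooth map $a:K\times W\to M$, define a $\mathfrak k^*$-valued 1-form on $W$ by
$$\Theta_\xi[a](v)=\int_K(a^*\omega)(v,\xi^L)\,dg .$$
Every $\xi^L$-derivative has integral zero over $K$. Consequently $\Theta[a]$ is closed, and every 1-form $\beta$ on $K\times W$ satisfies
$$\int_Kd\beta(v,\xi^L)\,dg=d\Big(\int_K\beta(\xi^L)\,dg\Big)(v). \tag{2}$$

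The relative Poincaré lemma gives a 1-form $\nu$ near the diagonal of $M\times M$ with $d\nu=\mathrm{pr}_2^*\omega-\mathrm{pr}_1^*\omega$ and $|\nu_{(x,y)}|\le C\,d(x,y)$. If $a$ and $b$ are uniformly close, (2) gives
$$\Theta[b]-\Theta[a]=dB[a,b],\qquad B_\xi[a,b]=\int_K\big((a,b)^*\nu\big)(\xi^L)\,dg,$$
and
$$|B[a,b](z)|\le C\,\sup_g d\big(a(g,z),b(g,z)\big)\cdot\sup_g\big(|\partial_ga(g,z)|+|\partial_gb(g,z)|\big). \tag{3}$$
No derivative in $z$ enters this bound.

### A.2 Construction of $J$

Embed $M$ in a Euclidean space and extend $\psi$ to an $\alpha$-Hölder map from $Z$ to that space. Mollify, then project back to $M$. On a small distance neighbourhood $U_1$ of $X$, this gives a Hölder extension $\psi:U_1\to M$ and smooth maps $\psi_\varepsilon:U_1\to M$, for $0<\varepsilon\le\varepsilon_0$, with
$$d(\psi_\varepsilon,\psi)\le C\varepsilon^\alpha,\qquad |D\psi_\varepsilon|\le C\varepsilon^{\alpha-1}.$$
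Take $\varepsilon_0$ small enough that (3) applies to any two of them.

Choose a smaller distance neighbourhood $U$ such that, for $z\in U$, the segment from $z$ to $\phi\psi(z)$ lies in $U_1$. The set $U$ is connected and $K$-invariant. Up to homotopy, its inclusion in $U_1$ factors through $M$. Since $H^1(M;\mathbb R)=0$, every closed 1-form on $U_1$ is exact on $U$.

Put
$$a_\varepsilon(g,z)=\psi_\varepsilon(gz),\qquad \sigma_\varepsilon=\int_Kg^*\psi_\varepsilon^*\omega\,dg .$$
Then $\Theta_\xi[a_\varepsilon](v)=\sigma_\varepsilon(v,\xi z)$. Let $j_\varepsilon:U\to\mathfrak k^*$ be the primitive of $\Theta[a_\varepsilon]$ that has mean zero for a fixed $K$-invariant probability measure on $X$. Invariance of $\sigma_\varepsilon$ makes $j_\varepsilon$ equivariant up to constants, and the normalization makes these constants zero.

For $\varepsilon/2\le\varepsilon'\le\varepsilon$, the difference $j_{\varepsilon'}-j_\varepsilon$ is $B[a_\varepsilon,a_{\varepsilon'}]$ minus its mean. By (3) it is $O(\varepsilon^{2\alpha-1})$. Summing over dyadic scales gives a continuous equivariant limit $J=\lim_{\varepsilon\to0} j_\varepsilon\circ\phi$, with
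$$\|J-j_\varepsilon\circ\phi\|_\infty\le C\varepsilon^{2\alpha-1}. \tag{4}$$
If $\xi z=0$, then $B_\xi[a_\varepsilon,a_{\varepsilon'}](z)=0$. The same summation therefore gives a constant $\mu\in\mathfrak k^*$ such that
$$J_\xi(x)=\langle j_{\varepsilon_0}(\phi(x))+\mu,\ \xi\rangle\qquad\text{whenever }\xi\phi(x)=0. \tag{5}$$

### A.3 Conservation and Stability

Since $J$ is bounded, we may assume that $\delta$ is small. Fix a small $\varepsilon$. Choose a smooth $F:Z\to Z$ so close to $\phi f\psi$ on $X$ that
$$|F-\phi f\psi|\le\varepsilon,\qquad |j_\varepsilon F-j_\varepsilon\phi f\psi|\le\varepsilon\qquad\text{on }X.$$
Consider $a=f\circ a_\varepsilon$ and $b(g,z)=a_\varepsilon(g,F(z))$.

At $z=\phi(x)$, these maps lie within $C\varepsilon^\alpha$ of $f(g\cdot x)$ and $g\cdot f(x)$ respectively. Their derivatives along $K$ are $O(\varepsilon^{\alpha-1})$. Moreover $\Theta[a]=dj_\varepsilon$ because $f^*\omega=\omega$, and $\Theta[b]=d(j_\varepsilon\circ F)$.

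Apply (3) on a small connected neighbourhood of $X$ and use (4). For some constant $c\in\mathfrak k^*$,
$$\|J\circ f-J-c\|_\infty\le C(\delta+\varepsilon^\alpha)\,\varepsilon^{\alpha-1}.$$
The function $J\circ f-J$ has integral zero against $\omega^n$, so $|c|$ obeys the same bound. If $\delta=0$, let $\varepsilon\to0$. Otherwise take $\varepsilon=\delta^{1/\alpha}$. This proves parts 1 and 3.

### A.4 Independence

Let $\Lambda=\ker(\exp:\mathfrak t\to T)$. Write $T_x$ for the stabilizer of $x$ and $\mathfrak t_x$ for its Lie algebra. We use the following classical facts.

- **Newman's theorem.** A nontrivial periodic homeomorphism of a connected manifold has a nowhere dense fixed set (Bredon, 1972, Ch. III).
- **Gleason's theorem.** A free action of a compact Lie group on a compact metric space is a locally trivial bundle (Bredon, 1972, Ch. II).
- **Dimension theory.** A subset of a $d$-manifold with empty interior has dimension less than $d$. A metric space that is a countable union of compact sets of dimension at most $d$ has dimension at most $d$. The Čech cohomology of a compact metric space vanishes above its dimension (Hurewicz and Wallman, 1941). For nonempty compact metric $B$, $\dim(B\times[0,1])=\dim B+1$ (Morita, 1953).

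**Proposition A.1.** *Let a nontrivial torus $T$ act continuously and effectively on a closed connected $2n$-manifold $M$, with finitely many stabilizer subgroups. Let $L_1,\dots,L_b$ be equivariant complex line bundles, and let $w_i(x)\in\mathfrak t_x^*$ be the weight of the stabilizer on $(L_i)_x$. Suppose that $t\in\mathbb R^b$ satisfies $(\sum t_ic_1(L_i))^n\ne0$. Then every continuous invariant map $J:M\to\mathfrak t^*$ with*
$$J(x)|_{\mathfrak t_x}=\sum_i t_iw_i(x)\qquad\text{for all }x$$
*has an image with nonempty interior.*

*Proof.* Suppose that $J(M)$ has empty interior.

**Step 1: pushing $J$ onto hyperplanes.** Weights are locally constant on the compact fixed set of any subtorus. So the pairs $(\mathfrak t_x,J(x)|_{\mathfrak t_x})$ range over a finite set. We can therefore choose finitely many hyperplanes
$$W_l=\{\mu:\langle\mu,\xi_l\rangle=c_l\},\qquad \xi_l\in\Lambda\setminus\{0\},$$
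with two properties:

- for every $x$, the vectors $\xi_l\in\mathfrak t_x$ with $J(x)\in W_l$ span $\mathfrak t_x$;
- $J(M)$ lies in a box whose facets lie on the hyperplanes.

The hyperplanes cut the box into convex chambers. In the interior of each chamber, choose a point outside $J(M)$ and project radially from it to the boundary of the chamber. Composing with $J$ gives a continuous invariant map $J':M\to\bigcup_lW_l$. It equals $J$ wherever $J$ already lies on a hyperplane, and in particular wherever $\mathfrak t_x\ne0$.

Set $I(x)=\{l:J'(x)\in W_l\}$. Let $S(x)$ be the subtorus whose Lie algebra $\mathfrak s(x)$ is spanned by $\{\xi_l:l\in I(x)\}$. Then $S(x)$ is nontrivial and $\mathfrak t_x\subset\mathfrak s(x)$. Also $I$ is $T$-invariant, and $I(y)\subset I(x)$ for $y$ near $x$.

**Step 2: collapsing $M$.** Identify $x$ with $s\cdot x$ for all $s\in S(x)$. By the last observation, this is a closed equivalence relation. Let $q:M\to Y$ be the quotient, a compact metrizable space. We claim that $\dim Y\le2n-1$.

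The subsets of $M$ on which both $I(x)$ and $T_x$ are fixed are locally closed and invariant. Hence $M$ is a countable union of compact invariant sets $C$ on which both are constant. For such a set, $q(C)\cong C/S$ with $S=S(x)$.

If $S$ fixes $C$, then $C$ has empty interior by Newman's theorem, so $\dim C\le2n-1$. Otherwise a positive-dimensional quotient of $S$ acts freely on $C$. By Gleason's theorem, $C/S$ is then covered by finitely many compact sets $B$ for which $B\times[0,1]$ embeds in $M$. Thus $\dim B\le 2n-1$. The claim follows, and so $\check H^{2n}(Y;\mathbb R)=0$.

**Step 3: descending the cohomology class.** Consider the following conditions on real vectors $t'=(t'_i)$ and $c'=(c'_l)$.

1. For each $x$, there is $\chi_x\in\mathfrak s(x)^*$ with $\chi_x(\xi_l)=c'_l$ for all $l\in I(x)$.
2. $\sum_it'_i\langle w_i(x),\xi_l\rangle=c'_l$ whenever $l\in I(x)$ and $\xi_l\in\mathfrak t_x$.

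These amount to homogeneous linear equations with rational coefficients. The pair $(t,c)$ solves them, with $\chi_x=J'(x)|_{\mathfrak s(x)}$. Hence $(t,c)$ is a real linear combination of rational solutions.

Take a rational solution. After multiplying by an integer, $t'$ is integral and each of the finitely many $\chi_x$ defines a character of $S(x)$. Put $L=\bigotimes_iL_i^{t'_i}$, and twist the action of $S(x)$ on $L$ by the inverse of this character. By condition 2, the identity component of $S(x)\cap T_x$ acts trivially on $L_x$. Only finitely many groups $S(x)\cap T_x$ occur. After multiplying the solution by another integer, each of them acts trivially on the corresponding fibre.

There is thus a nonvanishing section of $L$ over $S(x)\cdot x$ that is invariant under the twisted action. Extend it to $M$ and average over $S(x)$ to obtain a twisted-invariant section $s_x$. The set
$$O_x=\{y: I(y)\subset I(x),\ s_x(y)\ne0\}$$
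is open, contains $x$, and is a union of equivalence classes.

For $y\in O_x\cap O_{x'}$, both $\chi_x$ and $\chi_{x'}$ restrict to $\chi_y$. The transition function $s_x/s_{x'}$ is therefore constant on equivalence classes. It follows that $L$ is pulled back from $Y$.

Taking real linear combinations gives $\sum t_ic_1(L_i)\in q^*\check H^2(Y;\mathbb R)$. Its $n$-th power vanishes by Step 2, a contradiction. ∎

**Proof of part 2.** Write $\omega=\sum t_i\omega_i$, where the $\omega_i$ are closed forms with integral classes. Average $\psi_{\varepsilon_0}^*\omega_i$ over $K$ to get $\sigma^i$. Since $K$ is connected, averaging preserves the cohomology class. As in A.2, $\sigma^i$ has a $T$-invariant momentum map $j^i:U\to\mathfrak t^*$.

We use prequantization (Kostant, 1970). The integral form $\sigma^i$ is, up to the usual factor, the curvature of a line bundle with connection over $U$. The map $j^i$ lifts the action of $\mathfrak t$ to connection-preserving automorphisms of this bundle, with weight $j^i(z)|_{\mathfrak t_z}$ at $z$. Elements of $\Lambda$ act by constant scalars, because $U$ is connected. Adding a constant to $j^i$ makes these scalars equal to $1$, so the action of $T$ lifts.

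Pull these bundles back by $\phi$ to obtain equivariant bundles $L_i$ on $M$. Since $\psi_{\varepsilon_0}\phi$ is homotopic to the identity, $\sum t_ic_1(L_i)=\pm[\omega]$, with a sign depending only on conventions. By (5), a translate of $J_T$ has the required restrictions to stabilizers. Finally, a linear torus action has finitely many stabilizers. Proposition A.1 now applies. ∎

## Appendix B. Proof of Theorem 4.2

Write $\mathbb T=\mathbb R/2\pi\mathbb Z$. On the first sphere use the angle $\tau$ and height $s$, with area form $ds\wedge d\tau$. Let $R_t$ rotate the first sphere and $S_\theta$ the second. Hölder norms of maps are taken through the inclusion $M\subset\mathbb R^{3n}$.

Call a symplectic form $\omega'$ on $M$ *admissible* if $\iota_{\partial_\tau}\omega'=-ds$. Such a form is $R$-invariant. Let $\mathcal G$ be the group of diffeomorphisms that commute with $R$ and preserve $s$. Pullback by an element of $\mathcal G$ preserves admissibility.

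**Proposition B.1.** *Given an admissible $\omega'$, an integer $q\geq1$ and $\varepsilon>0$, there are $\kappa\in\mathcal G$ and a diffeomorphism $h$ such that:*

1. *$\|\kappa^{\pm1}-\mathrm{id}\|_{C^{1/2}}<\varepsilon$;*
2. *$h$ preserves $\kappa^*\omega'$ and commutes with $S$ and with $R_{2\pi/q}$;*
3. *$h$ maps some $R$-orbit to an $\varepsilon$-dense subset of $M$.*

We prove this in B.1–B.4 and deduce the theorem in B.5.

### B.1 Coordinates

Away from the poles of the second sphere, the last $n-1$ factors form $\mathbb T\times B$, where $S$ translates the coordinate $\theta\in\mathbb T$. The manifold $B$ is connected, of dimension $d=2n-3\ge3$.

Choose compact intervals $I_0=[-s_0,s_0]\subset I_1\subset I_2\subset(-1,1)$, each in the interior of the next, with $s_0$ close to $1$. Choose a smooth path $\gamma:I_2\to B$ for which
$$\Sigma=\{(\tau,s,\theta,\gamma(s)):s\in I_0\}$$
is $\varepsilon/2$-dense in $M$. Take coordinates $w\in\mathbb R^d$, $|w|<\rho$, on $B$, centred at $\gamma(s)$ and depending smoothly on $s$.

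In the coordinates $(\tau,s,\theta,w)$, the actions $R$ and $S$ translate $\tau$ and $\theta$. Moreover
$$\omega'=ds\wedge d\tau+\Omega,$$
where $\Omega$ is a closed form in $(s,\theta,w)$ that is nondegenerate on each level of $s$. Our target is the form
$$\omega_0=ds\wedge d\tau+dw_1\wedge d\theta+dw_2\wedge dw_3+\dots+dw_{d-1}\wedge dw_d .$$
Reflecting $w_d$ if necessary, assume that $\omega_0$ and $\omega'$ give the same orientation.

### B.2 Corrugation

**Lemma B.2.** *There are smooth maps $g:I_2\times\mathbb T\to\mathbb R$ and $v:I_2\times\mathbb T\to\mathbb R^d$, arbitrarily small in $C^{1/2}$, such that $\omega'$ vanishes on the cylinder $(s,\theta)\mapsto(g(s,\theta),s,\theta,v(s,\theta))$.*

*Proof.* Along $w=0$, the restriction of $\Omega$ to the $w$-directions has rank $d-1\ge2$. Symplectic vector bundles over an annulus are trivial. So there are smooth maps $e_1,e_2:I_2\times\mathbb T\to\mathbb R^d$ with $\Omega(e_1,e_2)=1$ along $w=0$. Write the pullback of $\Omega$ to $w=0$ as $d(A\,d\theta)$, with $A=A(s,\theta)$.

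For a parameter $b\in[-1,1]$, set $a=2(b-A)$ and
$$G_b(s,\theta,x+iy)=(s,\ \theta,\ a\,x\,e_1+y\,e_2).$$
At $x+iy=0$ we have $G_b^*\Omega(\partial_x,\partial_y)=a$.

Let $m$ be large. For $1\le j\le m$ and $u\in[j-1,j]$, put
$$\zeta_j(\theta)=m^{-1/2}2^{-j/2}e^{i2^j\theta},\qquad z(\theta,u)=\sum_{k<j}\zeta_k(\theta)+(u-j+1)\zeta_j(\theta).$$
With constants independent of $m$ and $j$,
$$|z|\le Cm^{-1/2},\qquad|\partial_uz|= m^{-1/2}2^{-j/2},\qquad|\partial_\theta z|\le Cm^{-1/2}2^{j/2}. \tag{6}$$
Define $\Gamma=G_b(s,\theta,z(\theta,u))$ and
$$P(s,\theta,b)=\int_0^m\Omega(\partial_u\Gamma,\partial_\theta\Gamma)\,du .$$

By (6), $\int_0^m|\partial_uz|\,du=O(m^{-1/2})$ and $\int_0^m|\partial_uz||\partial_\theta z|\,du=O(1)$. Freezing the coefficient of $dx\wedge dy$ at $z=0$ therefore gives
$$P=a\,p_m(\theta)+O(m^{-1/2}),$$
where
$$p_m=\int_0^m\operatorname{Im}\big(\overline{\partial_uz}\,\partial_\theta z\big)\,du=\frac12+\frac1m\sum_{k<j}2^{(k-j)/2}\cos\big((2^j-2^k)\theta\big).$$
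The error bound also holds after up to two differentiations in $(s,b)$, because $z$ does not depend on these variables.

The frequencies $2^j-2^k$ are distinct, so $\|p_m-\tfrac12\|_{L^2}=O(m^{-1/2})$. Since $A+a/2=b$, we obtain
$$A+P=b+E,\qquad \sup_{s,b}\|\partial_{s,b}^{\beta}E(s,\cdot,b)\|_{L^2(\mathbb T)}=O(m^{-1/2})\quad(|\beta|\le2). \tag{7}$$
By the contraction principle and the implicit function theorem, there is a smooth function $b(s)$, with $\|b\|_{C^2}=O(m^{-1/2})$, for which $b+E$ has mean zero in $\theta$.

Substitute $b=b(s)$ from now on, so that $\partial_s$ also acts on $b$. Define
$$F=\int_0^\theta(A+P)\,d\theta',\qquad Q=\int_0^m\Omega(\partial_u\Gamma,\partial_s\Gamma)\,du .$$
The function $F$ is periodic in $\theta$. Let $v$ be the $w$-component of $\Gamma$ at $u=m$. By the homotopy formula, the pullback of $\Omega$ to the graph of $v$ is
$$d\big((A+P)\,d\theta+Q\,ds\big)=d\big((Q-F_s)\,ds\big).$$
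Take $g=Q-F_s$. Since $ds\wedge dg=-d(g\,ds)$, the form $\omega'$ vanishes on the cylinder.

It remains to estimate the norms. By (7) and the Cauchy–Schwarz inequality, $F_s$ is $O(m^{-1/2})$ in the $C^{1/2}$ norm in $\theta$, uniformly in $s$. Also $F_{ss}$ is uniformly $O(m^{-1/2})$.

Both $v$ and $Q$ are sums over $j$ of terms coming from $u\in[j-1,j]$. By (6), the $j$-th term and its $s$-derivative are $O(m^{-1/2}2^{-j/2})$, and its $\theta$-derivative is $O(m^{-1/2}2^{j/2})$. Since
$$\sum_j\min\big(2^{-j/2},\,2^{j/2}|\theta-\theta'|\big)\le C|\theta-\theta'|^{1/2},$$
both $v$ and $g$ are $O(m^{-1/2})$ in $C^{1/2}$. ∎

Fix a cutoff $\chi(s,w)$, compactly supported in the coordinate domain and equal to $1$ near $I_1\times\{0\}$. For small $v$, the formula
$$\kappa_1(\tau,s,\theta,w)=(\tau+\chi g,\ s,\ \theta,\ w+\chi v)$$
defines an element of $\mathcal G$ that is isotopic and $C^{1/2}$-close to the identity.

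Its inverse is also $C^{1/2}$-close to the identity. Indeed, its $w$-displacement $y$ solves $y=-\chi(s,w+y)\,v(s,\theta)$. This is a uniform contraction in $y$, which gives $\|y\|_{C^{1/2}}\le C\|v\|_{C^{1/2}}$. The $\tau$-displacement is then $-\chi(s,w+y)\,g$.

Choose $m$ so that $\|\kappa_1^{\pm1}-\mathrm{id}\|_{C^{1/2}}<\varepsilon/2$, and keep $\kappa_1$ fixed. The admissible form $\omega_1=\kappa_1^*\omega'$ satisfies
$$\omega_1(\partial_s,\partial_\theta)=0\quad\text{on }\mathcal C=\{w=0,\ s\in I_1\}.$$

### B.3 Making the Symmetry Canonical Near $\Sigma$

Along $\mathcal C$, the $\omega_1$-orthogonal complement of $\operatorname{span}(\partial_s,\partial_\tau)$ is contained in $\ker ds$ and contains $\partial_\theta$. Choose $\tau$-independent fields $n_1,\dots,n_d$ such that the pairs $(n_1,\partial_\theta),(n_2,n_3),\dots,(n_{d-1},n_d)$ form a symplectic frame of this complement.

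Let $N(s,\theta)$ be the matrix of $w$-components of these fields. Our choice of orientation gives $\det N>0$. Since $d\geq3$, we have $\pi_1(\mathrm{GL}_d^+)=\mathbb Z/2$. Rotating $(n_2,n_3)$ through the angle $\theta$ changes the homotopy class of $N$. We may therefore assume that there is a smooth homotopy $N^t$ in $\mathrm{GL}_d^+$ from the identity to $N$.

Define
$$u^t(\tau,s,\theta,w)=\Big(\tau+t\sum_i w_i\,d\tau(n_i),\ \ s,\ \ \theta+t\sum_i w_i\,d\theta(n_i),\ \ N^tw\Big).$$
These maps are diffeomorphisms near $\mathcal C$. They fix $\mathcal C$ pointwise, preserve $s$ and commute with $R$.

The closed form $\beta=(u^1)^*\omega_1-\omega_0$ vanishes at every point of $\mathcal C$ and satisfies $\iota_{\partial_\tau}\beta=0$. Radial integration in $w$ gives an $R$-invariant primitive $\eta$ that vanishes on $\mathcal C$ and has $\eta(\partial_\tau)=0$. Moser's vector field, defined by $\iota_{Y_t}(\omega_0+t\beta)=-\eta$, is $R$-invariant and vanishes on $\mathcal C$. It also preserves $s$, because
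$$ds(Y_t)=(\omega_0+t\beta)(Y_t,\partial_\tau)=-\eta(\partial_\tau)=0.$$

Compose $u^t$ with the Moser flow. The result is an isotopy near $\mathcal C$ whose endpoint pulls $\omega_1$ back to $\omega_0$. Its generating vector field is $R$-invariant, tangent to the levels of $s$, and of size $O(|w|)$.

Multiply this field by $\chi_1(s)\chi_2(w/\delta)$. Here $\chi_1$ is supported in the interior of $I_1$ and equals $1$ near $I_0$, while $\chi_2$ is a cutoff equal to $1$ near $0$. The resulting field has size $O(\delta)$, and its Lipschitz constant is bounded independently of $\delta$. Its time-one map $\kappa_2\in\mathcal G$ and the inverse of that map therefore have displacement $O(\delta)$ and bounded Lipschitz constants. Interpolation gives
$$\|\kappa_2^{\pm1}-\mathrm{id}\|_{C^{1/2}}=O(\delta^{1/2}).$$

Composition with fixed smooth maps is continuous in $C^{1/2}$. Hence, for small $\delta$, the map $\kappa=\kappa_1\kappa_2$ satisfies part 1 of Proposition B.1. The cutoff does not change the isotopy sufficiently near $\Sigma$, so $\kappa^*\omega'=\omega_0$ on a neighbourhood of $\Sigma$.

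### B.4 Moving an Orbit Along $\Sigma$

Let $\chi_3(s,w)$ be supported in this neighbourhood and equal to $1$ near $\Sigma$. For a multiple $L$ of $q$, let $h_1$ and $h_2$ be the time-one maps, with respect to $\kappa^*\omega'$, of the Hamiltonians
$$\chi_3\,\frac{s_0}{L}\cos(L\tau)\qquad\text{and}\qquad\chi_3\,\pi w_1\sin(L^2\tau).$$
On their supports the form is $\omega_0$. Both Hamiltonians are independent of $\theta$ and $2\pi/q$-periodic in $\tau$. So $h=h_2h_1$ satisfies part 2. Hamilton's equations give
$$h(\tau,0,0,0)=\big(\tau,\ s_0\sin L\tau,\ \pi\sin L^2\tau,\ 0\big).$$
For large $L$, this curve is $\varepsilon/2$-dense in $\Sigma$. This proves Proposition B.1. ∎

### B.5 Iteration

We construct smooth diffeomorphisms $D_m,k_m$ and rational numbers $\alpha_m$ such that $D_m^*\omega$ is admissible and
$$k_mS_\theta k_m^{-1}=D_mS_\theta D_m^{-1}\qquad\text{for all }\theta. \tag{8}$$
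The periodic map $f_m=D_mR_{2\pi\alpha_m}D_m^{-1}$ then preserves $\omega$ and commutes with the action (8). Start with $D_0=k_0=\mathrm{id}$ and $\alpha_0=0$.

Apply Proposition B.1 to $D_m^*\omega$, with $q$ the denominator of $\alpha_m$. Set
$$D_{m+1}=D_m\kappa h,\qquad k_{m+1}=D_m\kappa D_m^{-1}k_m .$$
The form $D_{m+1}^*\omega=\kappa^*D_m^*\omega$ is admissible. Equation (8) persists because $h$ commutes with $S$. For small enough $\varepsilon$,
$$\|k_{m+1}^{\pm1}-k_m^{\pm1}\|_{C^{1/2}}<2^{-m},$$
and $D_{m+1}$ maps some $R$-orbit to a $2^{-m-1}$-dense set.

Both $\kappa$ and $h$ commute with $R_{2\pi\alpha_m}$, so
$$D_{m+1}R_{2\pi\alpha_m}D_{m+1}^{-1}=f_m .$$
Choose a rational $\alpha_{m+1}$ very close to $\alpha_m$, with large denominator. Then $f_{m+1}$ is as $C^\infty$-close to $f_m$ as we wish, and it has a finite $2^{-m}$-dense orbit.

Make these perturbations small enough that $f_m$ converges to a smooth diffeomorphism $f$ in the prescribed neighbourhood of the identity, and that $f$ retains a $2^{1-m}$-dense orbit segment for every $m$. Any two nonempty open sets are then met by a common orbit. By Baire's theorem, $f$ has a dense orbit. It is symplectic and may be taken $C^1$-close to the identity. Since $M$ is simply connected, it is Hamiltonian.

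The sequences $k_m$ and $k_m^{-1}$ converge in $C^{1/2}$ to mutually inverse maps $k$ and $k^{-1}$. Passing to the limit, $f$ commutes with every $kS_\theta k^{-1}$. Take $\phi=k^{-1}:M\to(S^2)^n\subset\mathbb R^{3n}$ and $\psi=k$, and let $\pi$ rotate the second copy of $\mathbb R^3$. This is the required latent symmetry. ∎

## Appendix C. Proofs for Energy Regions

We use Rademacher's theorem, the Lipschitz degree formula, and Stokes' theorem for pullbacks of smooth forms by Lipschitz maps (Federer, 1969). The action map $\mathcal A(g,x)=g\cdot x$ is Lipschitz. Each $g\in K$ is bi-Lipschitz, preserves orientation and preserves $\partial M$.

### C.1 Proof of Theorem 5.1

**Step 1: conservation.** By invariance of Haar measure, (1) equals
$$J_\xi(x)=\int_K(\mathcal A(\cdot,x)^*\lambda)(\xi^L)\,dg .$$
This is linear in $\xi$, and $J$ is equivariant.

Embed the phase space in a Euclidean space, and extend $\lambda$ from a neighbourhood of $M$. Stokes' theorem on the straight-line homotopy shows that $L$-Lipschitz paths $c,c'$ in $M$ satisfy
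$$\Big|\int_c\lambda-\int_{c'}\lambda\Big|\le C(1+L)\|c-c'\|_\infty. \tag{9}$$
Hence $J$ is Lipschitz.

Since $\mathcal L_V\lambda=d(\lambda(V)-H)$, we have $\Phi_t^*\lambda-\lambda=dW_t$ for a smooth function $W_t$. Commutation then gives
$$J_\xi(\Phi_tx)-J_\xi(x)=\int_K\xi^L\big(W_t\circ\mathcal A(\cdot,x)\big)\,dg=0 .$$

**Step 2: the momentum equation.** Define $\bar\omega=\int_Kg^*\omega\,dg$ almost everywhere. For almost every interior point $x$, the map $\mathcal A$ is differentiable at $(g,x)$ for almost every $g$.

At such a point $g$ has an invertible derivative, since it is bi-Lipschitz. It follows that $Y_\xi(x)=\frac d{dt}\big|_{0}\,e^{t\xi}\cdot x$ exists, is linear in $\xi$, and satisfies $D\mathcal A(\xi^L,0)=Dg\,Y_\xi(x)$.

Identity (2) extends to $\mathcal A^*\lambda$ by mollifying $\mathcal A$. It gives
$$dJ_\xi=\bar\omega(\,\cdot\,,Y_\xi)\qquad\text{almost everywhere.} \tag{10}$$
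Since $\phi$ is Lipschitz, $Y_\xi(x)=0$ exactly when $\xi\phi(x)=0$.

**Step 3: averaging preserves total volume.** Fix $g_1,\dots,g_n\in K$ and put $\Xi=g_2^*\omega\wedge\dots\wedge g_n^*\omega$. Write $g_1=e^\xi$. For $x\in\partial M$, define
$$c_x(t)=e^{t\xi}\cdot x\quad(0\le t\le1),\qquad W(x)=\int_{c_x}\lambda .$$
The function $W$ is Lipschitz by (9). By Stokes' theorem on $M$ and on the closed manifold $\partial M$,
$$\int_M(g_1^*\omega-\omega)\wedge\Xi=\int_{\partial M}(g_1^*\lambda-\lambda-dW)\wedge\Xi . \tag{11}$$

Commutation gives $Dg\,V=V\circ g$ wherever $g|_{\partial M}$ is differentiable. As $H$ is locally constant on $\partial M$, it follows that $\iota_V\Xi=0$ almost everywhere there. Furthermore $c_{\Phi_tx}=\Phi_t\circ c_x$, so at almost every boundary point
$$dW(V)=\int_{c_x}\mathcal L_V\lambda=\lambda(V)(g_1\cdot x)-\lambda(V)(x)=(g_1^*\lambda-\lambda)(V).$$
The top-degree form on the right of (11) is therefore annihilated by the nonvanishing field $V$. So it is zero.

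Replacing the $g_i$ by the identity one at a time, and then integrating over $K^n$, gives
$$\int_M\bar\omega^n=\int_M\omega^n\ne0 .$$
Thus $\bar\omega$ is nondegenerate on a set of positive measure.

**Step 4: $\mathfrak t_x=0$ almost everywhere.** There are finitely many stabilizers in $T$, and each positive-dimensional one contains an involution. It suffices to show that a nontrivial involution $g\in T$ has a null fixed set.

Otherwise, choose an interior density point of the fixed set at which $g$ is differentiable. There $Dg=\mathrm{Id}$. In a chart centred at this point, put $F(y)=(y+g(y))/2$. Then $F\circ g=F$ and $DF(0)=\mathrm{Id}$. On a small $g$-invariant neighbourhood of $0$, the map $F$ has degree $1$ over all values near $0$.

The map $F$ is the identity on the fixed set, which is closed and, by Newman's theorem, nowhere dense. So an open set of such values has no fixed point as a preimage. For almost every one of them, the degree is the sum of $\operatorname{sign}\det DF$ over finitely many preimages, at which $g$ is differentiable. These preimages occur in pairs $y,g(y)$. The two signs in each pair agree because $\det Dg>0$. The degree is thus even, a contradiction.

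**Step 5: ranks.** Let $M_+$ be the set on which Step 2 holds, $\bar\omega$ is nondegenerate and $\mathfrak t_x=0$. It has positive measure. On $M_+$, equation (10) shows that $dJ_\xi(x)=0$ exactly when $\xi\phi(x)=0$. This gives both rank formulas.

Since $J_T$ is $T$-invariant, (10) also shows that the $r$-dimensional space $\{Y_\xi(x):\xi\in\mathfrak t\}$ is isotropic for $\bar\omega(x)$. Hence $r\le n$. ∎

### C.2 Proof of Corollary 5.2

We first show that, for $\xi\in\mathfrak t$,
$$V(x)=Y_\xi(x)\quad\Longrightarrow\quad\Phi_tx=e^{t\xi}\cdot x\ \text{ for all }t. \tag{12}$$
The maps $\Psi_t=e^{-t\xi}\circ\Phi_t$ form a flow of Lipschitz maps. The hypothesis gives $d(\Psi_ux,x)=o(u)$. Therefore $d(\Psi_{t+u}x,\Psi_tx)=o(u)$ for every $t$, and the trajectory of $x$ under $\Psi$ is constant. This proves (12).

For part 1, let $x\in M_+$. The kernel of $DJ_T(x)$ has dimension $n$, so it equals $\{Y_\xi(x):\xi\in\mathfrak t\}$. It contains $V(x)$ because $J$ is conserved. Now apply (12).

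For part 2, suppose that a nontrivial symmetry exists, and choose $\xi\in\Lambda\setminus\{0\}$. The averaged energy $\bar H=\int_KH\circ g\,dg$ is Lipschitz and conserved, and $\iota_V\bar\omega=-d\bar H$ almost everywhere. Since equilibria form a null set, the hypothesis makes both $d\bar H$ and $dJ_\xi$ multiples of $dH$ almost everywhere.

By (10) and nondegeneracy, $V(x)$ is then a multiple of $Y_\xi(x)\ne0$ at almost every $x\in M_+$. By (12), all these points are periodic or stationary. They form a set of positive measure, a contradiction. ∎
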